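# Convergent Weights and Periodic Solution Sequences for Nonconvex Analytical Target Cascading

Claude

*Autonomous unpublished manuscript*

**Analytical target cascading is studied with squared deviations and no multipliers. The element subproblems are solved globally in a periodic order, with a nondecreasing weight whose successive values have ratio tending to one. The elements may be nonconvex, nonsmooth, or mixed-integer. They are assumed to have compact design sets and Lipschitz objectives and optimal costs, and to satisfy a constraint qualification up to a level of inconsistency set by the start. It is proved that, on all such problems, every accumulation point of the targets and responses belongs to a Karush–Kuhn–Tucker point of the unrelaxed problem if and only if the weights diverge, their reciprocals are not summable, and the order contains a pattern called an exchange. Repeated top-down sweeps contain an exchange, whereas down-and-up sweeps over three or more levels do not. The counterexamples for the order use local objectives. For convex problems, or with damping, the condition on the order can be dropped.**

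## Nomenclature

$A, A_j$ = consistency matrix and its block of columns for element $j$
$D_t$ = sum of the decreases $d_s$ over a window around $t$
$d_t$ = decrease of the relaxed objective in solve $t$
$F, F_j$ = objectives $f, f_j$, set to $+\infty$ outside $X, X_j$
$j(t)$ = element solved at time $t$
$N_X$ = limiting normal cone of $X$
$n$ = number of elements
$p$ = period of the solution sequence
$Sx$ = vector of all targets and responses in design $x$
$w_t$ = deviation weight in solve $t$
$X, X_j$ = design sets of the hierarchy and of element $j$
$\lambda$ = multipliers of the consistency constraints
$\tau_j$ = time at which element $j$ takes part in an exchange
$\Phi$ = relaxed objective
$\partial$ = limiting subdifferential
$|\cdot|$ = Euclidean norm

## I. Introduction

A product with responses $R(x)$ is matched to targets $T$ by solving

$$\min_x \|R(x)-T\| \quad\text{subject to}\quad g(x)\le 0,\quad h(x)=0 \tag{1}$$

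Analytical target cascading (ATC)<sup>1,2</sup> distributes this problem over a hierarchy of elements. Each element keeps copies of the quantities it shares with its parent and children, and repeatedly minimizes its weighted deviation from their copies. The user must choose the weights and the order in which the elements are solved.

Michelena, Park, and Papalambros<sup>1</sup> gave the basic convergence theorem. For fixed weights, a point that solves the subproblems of an upper and a lower subforest also solves their combined relaxed problem. Applied recursively, this justifies nested sequences whose inner loops are run to convergence. The argument treats the Karush–Kuhn–Tucker (KKT) conditions as sufficient, and so rests on convexity. The choice of weights was left open, and the level-by-level sequence without inner loops was supported only by computation. Michalek and Papalambros<sup>3</sup> later showed that finite weights on squared deviations do not give consistency when the targets are unattainable.

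Much subsequent work adds multipliers.<sup>4,5</sup> For nonconvex constraints, the alternating direction method of multipliers converges locally<sup>6</sup> and can be globalized by an outer loop.<sup>7</sup> Lin et al.<sup>8</sup> recently obtained KKT accumulation points and an $O(\epsilon^{-2})$ bound with a fixed weight, for two blocks with prox-regular data and a subtransversality condition. Some regularity of this kind is needed. If a parent has objective $-|a|$ on $[-1,1]$ and its child can only respond with $0$, then no multiplier and no finite weight make the parent choose $a=0$.

Without multipliers, the closest result is that of Magnússon et al.,<sup>9</sup> who let the weight grow during two-block alternating minimization. For smooth problems without local constraints, they showed that weights with nonsummable reciprocals give a stationary limit, provided that the iterates converge. Penalty decomposition handles nonconvex sets by using inner loops.<sup>10</sup> Single-loop results are available for smoothing methods built on proximal gradient steps<sup>11,12</sup> and for splittings of Lipschitz, Clarke regular functions.<sup>13</sup> As for the order, exact block minimization of a fixed smooth function has stationary accumulation points with two blocks,<sup>14</sup> but can cycle with three.<sup>15</sup> No characterization of the orders that work on a nonconvex hierarchy appears to be known.

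This paper gives such a characterization, jointly with that of the weights. It applies to periodic orders, gradually increasing weights, and globally solved subproblems, under the compactness, Lipschitz, and regularity assumptions of Sec. II. Convexity, smoothness, and prox-regularity are not required, and the preceding example is covered. The conclusion concerns the unrelaxed problem and every accumulation point of the targets and responses.

Section II states the problem and the process. Section III introduces exchanges. Section IV shows that an exchange yields an approximate KKT point. Section V proves sufficiency and then constructs a counterexample for every choice of weights and order that violates the conditions.

## II. Analytical Target Cascading and the Nonconvex Design Target Problem

### A. Design Target Problem

The hierarchy is a rooted tree with $n\ge2$ elements. Its edges are called links, and the two ends of a link are neighbors. The design $x_j$ of element $j$ collects its local variables, its responses and linking variables, and the targets it sets for its children. Its constraints, analysis equations, and any integrality requirements define a set $X_j$. Let $X=\prod_jX_j$.

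For a link $e$, let $(Ax)_e$ be the parent's copy of the shared quantities minus the child's copy. Each copy is a linear function of the design of its owner, and fixed relative weights are absorbed into these functions. Write $Ax=\sum_jA_jx_j$. The vector $Sx:=(A_jx_j)_j$ lists all targets and responses. The problem is

$$\min_{x\in X} f(x):=\sum_jf_j(x_j)\quad\text{subject to}\quad Ax=0 \tag{2}$$

Problem (1) is the case in which the root has objective $\|R-T\|$ and all other $f_j$ vanish. Local objectives are allowed here.

A design $x\in X$ is a *KKT point* if, for some $\lambda$,

$$Ax=0,\qquad -A^{\mathsf T}\lambda\in\partial F(x)=\prod_j\partial F_j(x_j) \tag{3}$$

For smooth element models that satisfy the Mangasarian–Fromovitz condition, these are the usual KKT conditions. For convex problems they imply global optimality.

### B. Assumptions and Definitions

1) Each $X_j$ is nonempty and compact, and each $f_j$ is Lipschitz near $X_j$.

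2) There are $\sigma>0$ and $\rho\in(0,\infty]$ such that

$$\operatorname{dist}\big(-A^{\mathsf T}Ax,\;N_X(x)\big)\ge\sigma|Ax|\quad\text{for all }x\in X\text{ with }\max_e|(Ax)_e|\le\rho \tag{4}$$

3) Each optimal cost $\varphi_j(v):=\min\{f_j(x_j): x_j\in X_j,\ A_jx_j=v\}$ is Lipschitz on $A_jX_j$, with constant $L$.

Assumption 3 is automatic when $f_j=0$, so in problem (1) it concerns only the root. Assumption 2 is a standard regularity condition for penalty methods.<sup>16</sup> It holds in the following two situations.

First, suppose that at each feasible point of problem (2), $-A^{\mathsf T}\lambda\in N_X(x)$ implies $\lambda=0$. This is the case under the Mangasarian–Fromovitz condition for that problem. Then inequality (4) holds for some $\sigma,\rho>0$. Otherwise, a limit of unit vectors $Ax/|Ax|$ would violate the implication.

Second, suppose that $X$ is the product of a convex set and a finite set, that $A$ ignores the finite factor, and that $AX$ contains a ball of radius $r$ about $0$. Then inequality (4) holds with $\rho=\infty$. Indeed, given $x$ with $Ax\neq0$, choose $x'\in X$ with the same finite part and $Ax'=-rAx/|Ax|$. Every $\nu\in N_X(x)$ satisfies $\langle A^{\mathsf T}Ax+\nu,x-x'\rangle\ge r|Ax|$, so $\sigma=r/\operatorname{diam}X$ works.

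The following standard facts<sup>17</sup> hold under assumption 1. The graphs of $N_X$ and $\partial F$ are closed. Every vector in $\partial F(x)$ is within distance $G$ of $N_X(x)$, where $G$ is a Lipschitz constant of $f$. A local minimizer of $F_j+\psi$, with $\psi$ smooth, satisfies $-\nabla\psi\in\partial F_j$.

### C. Description of the ATC Process

A *solution sequence* is a map $t\mapsto j(t)$ from the integers onto the elements, with some period $p$. Nested sequences with fixed numbers of inner iterations are included. The weights $w_0,w_1,\dots$ are assumed throughout to be *gradual*:

$$0<w_t\le w_{t+1},\qquad w_{t+1}/w_t\to1$$

The relaxed objective is

$$\Phi(x,w):=f(x)+\tfrac w2|Ax|^2$$

At time $t=0,1,\dots$, the element $j=j(t)$ replaces its design by

$$x_j^{t+1}\in\arg\min_{x_j\in X_j}\Phi\big((x_j,x^t_{-j}),w_t\big) \tag{5}$$

while the other designs $x^t_{-j}$ are kept. This step is called a *solve*. It uses only the copies held by the neighbors of $j$. The start $x^0\in X$ is *admissible* if

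$$\rho_0^2:=|Ax^0|^2+2\big(f(x^0)-\min\nolimits_Xf\big)/w_0<\rho^2 \tag{6}$$

A consistent start is admissible when $w_0$ is large enough. Every start is admissible when $\rho=\infty$.

A *damped* process is also considered, following the proximal modification of block minimization.<sup>14</sup> It adds $\frac{\beta w_t}{2}|A_j(x_j-x_j^t)|^2$ to the objective of problem (5), for a fixed $\beta>0$. In that process, any stationary point whose damped objective does not exceed that of $x_j^t$ may be accepted.

## III. Exchanges in a Solution Sequence

Split the elements into those on even levels and those on odd levels. Call one class $P$ and the other $Q$, in either order.

*Definition:* An *exchange* is a choice of times $\tau_j$ with $j(\tau_j)=j$, one for each element, such that for every link with ends $i\in P$ and $j\in Q$,

$$\tau_i<\tau_j,\quad\text{and neither }i\text{ nor }j\text{ is solved strictly between }\tau_i\text{ and }\tau_j \tag{7}$$

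Each element of $P$ thus acts just before each of its neighbors, as seen on their common link. The times of neighbors differ by less than $p$, and translation by $p$ gives another exchange. The class and the time of the root determine all other times, so at most $2p$ candidates need to be checked.

1) *Sweeps.* Suppose that every child is solved between any two consecutive solves of its parent. Pick a solve of the root and proceed downward. Give a child its first solve after the parent's time if the parent is in $P$, and its last solve before that time otherwise. The result is an exchange. This covers every sequence that solves each element once per period. It also covers nested sequences in which each solve of a level is followed by a loop over the levels below.

2) *Down-and-up sequences.* In an exchange, all neighbors of an element $j\in P$ are solved between $\tau_j$ and the next solve of $j$. For $j\in Q$, they are all solved between the previous solve of $j$ and $\tau_j$. Now let the levels be visited with period $0,1,\dots,N,N-1,\dots,1$, where $N\ge2$. An element on level 1 never has both its parent and a child solved between two of its consecutive solves. Hence there is no exchange.

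3) *Truncated inner loops.* On a chain of seven elements, take the period $0,1,2,1,2,3,4,5,4,5,6$. If $1\in P$, the observation in item 2 forces $\tau_1$ to be the second solve of element 1 in a period. Then $\tau_2$ is the second solve of element 2, and that observation fails for $2\in Q$ and its neighbor 3. Thus $1\in Q$, and likewise $4\in Q$. These levels have different parity, so there is no exchange.

A small example shows how the absence of an exchange can stop progress. In a chain of three elements, let the middle one have objective $\min(a,b)$, sharing $a$ with the root and $b$ with the leaf. The other objectives are zero, all variables lie in $[-1,1]$ and start at $0$, and $w_0\ge1$. When its neighbors hold $0$, the middle element has two solutions, $(-1/w,0)$ and $(0,-1/w)$.

Let it take the first on the way down and the second on the way up. Each request is then withdrawn before the neighbor concerned is solved, so neither neighbor moves. As $w_t\to\infty$ the process tends to the origin, which is not a KKT point. Section V.B shows that failure occurs for every sequence without an exchange, and without any ties.

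## IV. ATC as Coordination Between Odd and Even Levels

In this section, assumptions 1 and 2 hold and the start is admissible. The letter $C$ denotes constants independent of $t$. Put $M=np$ and

$$d_t:=\Phi(x^t,w_t)-\Phi(x^{t+1},w_t)\ge0,\qquad D_t:=\sum_{|s-t|\le M}d_s$$

$$\epsilon_t:=\sqrt{w_tD_t},\qquad\theta_t:=w_{t+M}/w_{t-M}-1$$

The windowed quantities are defined for $t\ge M$, and $\theta_t\to0$. Because only one element moves in a solve,

$$|S(x^{t+1}-x^t)|=|A(x^{t+1}-x^t)|\le|Ax^t|+|Ax^{t+1}| \tag{8}$$

*Lemma 1:* With or without damping, $|Ax^t|\le\rho_0$ for all $t$, and $\sum_td_t/w_t<\infty$. In particular, $\epsilon_t/w_t\to0$.

*Proof:* Let $\Psi_t=(f(x^t)-\min_Xf)/w_t+\frac12|Ax^t|^2$. The weights do not decrease, so $0\le\Psi_{t+1}\le\Psi_t-d_t/w_t$. Also $\Psi_0=\rho_0^2/2$. The claims follow. □

The *frozen design* $z$ of an exchange is given by

$$z_j=x_j^{\tau_j+1}\quad(j\in P),\qquad z_j=x_j^{\tau_j}\quad(j\in Q)$$

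It need not be an iterate. It is a consistent snapshot in the sense of Chandy and Lamport.<sup>18</sup> The next lemma passes from a small decrease to a nearby, almost stationary point, an idea used for alternating projections by Drusvyatskiy, Ioffe, and Lewis.<sup>19</sup>

*Lemma 2:* Let $t$ be large, and let $z$ be the frozen design of an exchange of process (5) with times in $[t-M,t+M)$. Then there is $y\in X$ such that, with $\lambda=w_tAy$,

$$|S(y-z)|\le C\epsilon_t/w_t,\qquad|\lambda|+w_t|Az|\le C(1+\epsilon_t)$$

$$\operatorname{dist}\big(-A^{\mathsf T}\lambda,\partial F(y)\big)\le C(\epsilon_t+\theta_t)$$

*Proof:* Fix $j$ and put $w=w_{\tau_j}$. By condition (7), every neighbor $i$ of $j$ holds $z_i$ at time $\tau_j$. Up to a constant, the objective of that solve is therefore $\Phi((\cdot,z_{-j}),w)$. The point $z_j$ is its minimizer if $j\in P$, and is within $d_{\tau_j}\le D_t$ of the minimum value if $j\in Q$.

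Let $y_j$ minimize $\Phi((y_j,z_{-j}),w)+\frac w2|A_j(y_j-z_j)|^2$ over $X_j$. Comparison with $z_j$ gives $\frac w2|A_j(y_j-z_j)|^2\le D_t$, which proves the first estimate. The optimality condition is

$$-wA_j^{\mathsf T}\big(Az+2A_j(y_j-z_j)\big)\in\partial F_j(y_j)$$

Since $|w-w_t|\le\theta_tw_t$, it follows that

$$\operatorname{dist}\big(-A^{\mathsf T}\lambda,\partial F(y)\big)\le C(\epsilon_t+\theta_t|\lambda|) \tag{9}$$

If $j$ is the end of link $e$ in $Q$, then $(Az)_e=(Ax^{\tau_j})_e$. Lemma 1 thus gives $\max_e|(Ay)_e|\le\rho_0+C\epsilon_t/w_t\le\rho$ for large $t$. Because $N_X(y)$ is a cone, inequalities (4) and (9) yield

$$\sigma|\lambda|\le G+C(\epsilon_t+\theta_t|\lambda|) \tag{10}$$

As $\theta_t\to0$, this gives $|\lambda|\le C(1+\epsilon_t)$. The remaining estimates follow from the first one and from inequality (9). □

The convergence result covers four cases:

a) The solution sequence contains an exchange, and assumption 3 holds.

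b) Every element is solved exactly once per period.

c) All $X_j$ and $f_j$ are convex.

d) The process is damped.

In cases a–c, the process is the undamped one of problem (5).

*Lemma 3:* In each case, for all large $t$ there is $y^t\in X$ such that, with $\lambda^t=w_tAy^t$,

$$|\lambda^t|+w_t|Ax^t|\le C(1+\epsilon_t) \tag{11}$$

$$\operatorname{dist}\big(-A^{\mathsf T}\lambda^t,\partial F(y^t)\big)\le C(\epsilon_t+\theta_t) \tag{12}$$

$$|S(y^t-x^t)|\le C\Big(\epsilon_t/w_t+\max_{|s-t|\le M}|Ax^s|\Big) \tag{13}$$

*Proof:* In cases a and b, translate an exchange so that its times lie in $[t-M,t)$, and take $y^t$ from Lemma 2. Together with inequality (8), that lemma gives everything except the bound on $w_t|Ax^t|$.

*Case a.* Call a solve of $j$ *pending* if its time lies in $(\tau_j,t)$ for $j\in P$, or in $[\tau_j,t)$ for $j\in Q$. Start from $z$ and replay the pending solves in their original order. On a link with ends $i\in P$ and $j\in Q$, a solve of either end before time $t$ is pending exactly when it comes after $\tau_i$. Each replayed solve therefore finds its own element and all its neighbors in their original states, and may return its original result. The replay ends at $x^t$ after at most $M$ solves.

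Consider one replayed solve, from $x$ to $x'$, by element $j$ with weight $w$. For large $t$, both $x_j$ and $x_j'$ are solutions of subproblems, so their objectives equal $\varphi_j(A_jx_j)$ and $\varphi_j(A_jx'_j)$. Hence

$$\tfrac w2\big(|Ax'|^2-|Ax|^2\big)\le L|A(x'-x)|\le L\big(|Ax'|+|Ax|\big)$$

and so $|Ax'|\le|Ax|+2L/w$. Consequently $|Ax^t|\le|Az|+C/w_t$, and Lemma 2 applies.

*Case b.* Here the two ends of each link are solved alternately. Fix a link $e$. Let $\tau_i<t$ be the last solve of either end before $t$, and let $\tau_j\ge t$ be the next one. Put $i$ in $P$, and extend these two times outward through the tree as in item 1 of Sec. III. This gives an exchange in $[t-M,t+M)$ whose frozen design satisfies $(Az)_e=(Ax^t)_e$. Apply Lemma 2 once for each link.

*Cases c and d.* In case d, the acceptance rule gives $d_s\ge\frac{\beta w_s}2|A(x^{s+1}-x^s)|^2$. In case c, the subproblem objective minus $\frac{w_s}2|A_j(x_j-x_j^{s+1})|^2$ is convex and is still minimized at $x_j^{s+1}$. This gives $d_s\ge\frac{w_s}2|A(x^{s+1}-x^s)|^2$. In both cases, $|A(x^s-x^t)|\le C\epsilon_t/w_t$ for $t-p\le s\le t$.

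Let $s$ be the last solve of $j$ before $t$. With $\beta=0$ in case c,

$$-w_sA_j^{\mathsf T}\big(Ax^{s+1}+\beta A(x^{s+1}-x^s)\big)\in\partial F_j(x_j^t)$$

Thus inequality (9) holds for $y^t=x^t$. By Lemma 1, so does inequality (10), and the three estimates follow. □

## V. Convergence of ATC

### A. Convergence to KKT Points of the Original Problem

*Theorem 1:* Let assumptions 1 and 2 hold, let the start be admissible, and let the solution sequence be periodic. Let the weights be gradual, with

$$w_t\to\infty,\qquad\sum_t\frac1{w_t}=\infty \tag{14}$$

In each of the cases a–d, $Ax^t\to0$, and every accumulation point of $Sx^t$ equals $Sx^*$ for some KKT point $x^*$ of problem (2).

If $w_t=w_0(t+1)^{1/3}$, then along any such run, for every large $K$ there are $t\in[K,2K]$, $y\in X$, and $\lambda$ with

$$|S(y-x^t)|+|Ay|+\operatorname{dist}\big(-A^{\mathsf T}\lambda,\partial F(y)\big)=O(K^{-1/3})$$

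*Proof:* The first step is to show that the decreases are summable. Let $\Delta_K=\sum_{t<K}d_t$. Telescoping gives

$$\Delta_K=\Phi(x^0,w_0)-\Phi(x^K,w_K)+\tfrac12\sum_{t=1}^K(w_t-w_{t-1})|Ax^t|^2$$

By inequality (11), for large $t$,

$$(w_t-w_{t-1})|Ax^t|^2\le C\Big(\frac1{w_{t-1}}-\frac1{w_t}\Big)+C\Big(1-\frac{w_{t-1}}{w_t}\Big)D_t$$

The first term on the right is summable. The coefficient of $D_t$ tends to zero, and each $d_s$ occurs in at most $2M+1$ of the $D_t$. Since $\Phi\ge\min_Xf$, there is a constant $C_1$ such that

$$\Delta_K\le C_1+\tfrac12\Delta_{K+M+1}\quad\text{for all }K$$

Iteration gives $\Delta_K\le2C_1+2^{-k}\Delta_{K+k(M+1)}$. By Lemma 1, $\Delta_K\le Cw_K$, and gradual weights grow more slowly than any increasing geometric sequence. Letting $k\to\infty$ gives $\Delta_K\le2C_1$. Therefore

$$\sum_tD_t<\infty \tag{15}$$

Inequalities (11) and (13) now show that $Ax^t\to0$ and $S(y^t-x^t)\to0$.

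Let $v$ be an accumulation point of $Sx^t$. The claim is that $Sx^t\to v$ and $\epsilon_t\to0$ along a common subsequence. The proof is a crossing argument of the kind used for gradient methods.<sup>20</sup> If the claim fails, there is $\eta>0$ such that $w_tD_t\ge\eta$ for all large $t$ with $|Sx^t-v|\le3\eta$. For these $t$, using inequality (11),

$$1/w_t\le D_t/\eta,\qquad|Ax^t|\le C\big(1/w_t+\sqrt{D_t/w_t}\big)\le C_2D_t$$

By conditions (14) and (15), the first inequality prevents $Sx^t$ from remaining in this ball. Take a large $t_1$ with $|Sx^{t_1}-v|\le\eta$, and let $t_2$ be the first later time outside the ball. Inequality (8) gives

$$2\eta\le2C_2\sum_{t\ge t_1}D_t+|Ax^{t_2}|$$

The right side tends to zero as $t_1\to\infty$. This contradiction proves the claim.

Along the subsequence, $\lambda^t$ is bounded by inequality (11). Pass to a further subsequence on which $(y^t,\lambda^t)\to(x^*,\lambda^*)$. Then $Sx^*=v$ and $Ax^*=0$. Inequality (12) and the closed graph of $\partial F$ give conditions (3).

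For the last statement, condition (15) provides $t\in[K,2K]$ with $\sum_{|s-t|\le M}D_s=O(1/K)$. Then $\epsilon_s=O(K^{-1/3})$ for $|s-t|\le M$, and $\theta_t=O(1/K)$. Substitution in inequalities (11–13) completes the proof. □

### B. Characterization of the Convergent Processes

Fix a hierarchy, a solution sequence, and weights. Call process (5) *convergent* if every accumulation point of $Sx^t$ equals $Sx^*$ for a KKT point $x^*$, for all problems (2) on that hierarchy that satisfy assumptions 1–3 and all runs from admissible starts.

*Theorem 2:* For any hierarchy with at least two elements, any periodic solution sequence, and any gradual weights, process (5) is convergent if and only if

1) $w_t\to\infty$,

2) $\sum_t1/w_t=\infty$, and

3) the solution sequence contains an exchange.

If a condition fails, there is a counterexample with $\rho=\infty$ in which every subproblem encountered has a unique solution.

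*Proof:* Sufficiency is case a of Theorem 1. Each problem constructed next is of the second type in Sec. II.B, so assumption 2 holds with $\rho=\infty$.

*Necessity of conditions 1 and 2.* Give the root a target $a\in[-2,2]$ and the objective $\frac\kappa2(a-1)^2$, where $\kappa>0$. Give one child the corresponding response $r\in[-1,0]$. All other links carry scalar copies in $[-1,1]$ that enter no objective, and these start and remain at $0$. Assumptions 1 and 3 hold, and every KKT point has $a=r=0$.

Start from $a=r=-1$. A solve of the child projects $a$ onto $[-1,0]$, and a solve of the root gives

$$a-r=\kappa(1-r)/(\kappa+w_t)$$

If the weights are bounded, this deviation is bounded away from zero, and some accumulation point is inconsistent. If $\sum_t1/w_t<\infty$, choose $\kappa$ with $4\kappa\sum_t1/w_t\le1$. Each solve increases $\max(a,r)$ by at most $2\kappa/w_t$, so $a,r\le-\frac12$ forever.

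*Necessity of condition 3.* Suppose that $w_t\to\infty$ and that there is no exchange. Put $w_t=w_0$ for $t<0$, and let $\Lambda=\sup_tw_{t+p}/w_t$, which is finite. The construction has five steps.

*Step 1: Spells and modes.* Call a solve of $j$ *fresh* if a neighbor has been solved since the previous solve of $j$. A *spell* of $j$ is an open interval between two consecutive fresh solves of $j$. Spells have length at most $p$. When $t$ is not a solve of $i$, let $I_i(t)$ be the spell of $i$ that contains $t$.

The *mode* of a spell is its class under translations by multiples of $4p$. Each element has finitely many modes. Two modes *meet* if they have intersecting representatives. A spell and its mode are denoted by the same letter. The following fact will be used twice:

(U) For a given $t$, at most one representative of a mode intersects any of the spells that contain $t$.

Indeed, every such representative lies in $(t-2p,t+2p)$.

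*Step 2: The problem.* For each link $e$, choose unit vectors $u_e^I$, one for each mode $I$ of either end. For $I\ne J$, require that

$$\langle u_e^I,u_e^J\rangle=\begin{cases}-\eta&\text{if }I,J\text{ belong to different ends and do not meet}\\0&\text{otherwise}\end{cases}$$

Take $\eta\in(0,1/\Lambda]$ so small that all these Gram matrices are positive definite. The vectors then exist and are linearly independent. Add a unit vector $q_e$ orthogonal to all of them, and let $H_e$ be the span of $q_e$ and the $u_e^I$.

Let element $j$ have $m_j$ neighbors. Its design consists of a mode $I$, which is a local integer variable, and copies $\xi=(\xi_e)_{e\ni j}$ with $\xi_e\in H_e$ and $|\xi|\le2\sqrt{m_j}/w_0$. Write $u^I=(u_e^I)_{e\ni j}$ and $q=(q_e)_{e\ni j}$, so that $|u^I|^2=|q|^2=m_j$. For a solve $t$ of $j$, define

$$V(t):=\Big\{\big(s_eu_e^{I_i(t)}\big)_{e=\{i,j\}}:\ 1\le s_e\le\Lambda\Big\}$$

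For a spell $I=(a,b)$ of $j$, define

$$B^I:=\big\{v:\ v\perp u^I,\ \ v_e\perp q_e\text{ for all }e\ni j,\ \ |v|\le\Lambda\sqrt{m_j}\big\}$$

$$K^I:=\operatorname{conv}\big(V(a)\cup V(b)\cup(B^I+\delta q)\big)$$

Here $\delta>0$ satisfies $\delta^2m_j<\eta$ for all $j$. The set $K^I$ depends only on the mode. It is orthogonal to $u^I$, because the spells $I_i(a)$ and $I_i(b)$ intersect $I$. The objective is

$$f_j(\xi,I):=\max_{v\in K^I}\langle v-u^I,\xi\rangle \tag{16}$$

*Step 3: The run.* Start each element in the mode $I$ of its spell containing $-\frac12$, with $\xi=u^I/w_0$. The claim is that, at each solve $t$, a solution is

$$I=\text{the mode of the spell containing }t+\tfrac12,\qquad\xi=u^I/w_t \tag{17}$$

Assume that this choice was made at all earlier times. Let $j=j(t)$ and $w=w_t$, and let $c$ be the vector of the neighbors' copies. Then $v:=wc\in V(t)$. For a fixed mode $I$, and without the bound on $\xi$, Moreau's decomposition gives

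$$\min_\xi\Big[f_j(\xi,I)+\frac w2|\xi-c|^2\Big]=\frac w2|c|^2-\frac1{2w}\operatorname{dist}^2(v+u^I,K^I) \tag{18}$$

The unique minimizer is $\xi=[v+u^I-\Pi(v+u^I)]/w$, where $\Pi$ is the projection onto $K^I$.

Suppose first that $I$ meets $I_i(t)$ for every neighbor $i$. By (U), one representative $(a,b)$ intersects all these spells. There are three possibilities:

- If $t\le a$, all these spells contain $a$, so $V(t)=V(a)$.
- If $t\ge b$, they all contain $b$, so $V(t)=V(b)$.
- If $a<t<b$, no solve of $j$ in $(a,t]$ is fresh. No neighbor has then been solved since $a$, so $V(t)=V(a)$.

Hence $v\in K^I$. Since $u^I\perp K^I$, the squared distance in Eq. (18) is $m_j$, and the minimizer is $u^I/w$. The mode in Eq. (17) is of this kind.

For any other mode, $\alpha:=-\langle v,u^I\rangle$ lies in $[\eta,m_j]$. The projection $v'=v+\alpha u^I/m_j$ of $v$ onto the orthogonal complement of $u^I$ belongs to $B^I$. Therefore

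$$\operatorname{dist}^2(v+u^I,K^I)\le|v+u^I-v'-\delta q|^2=m_j(1-\alpha/m_j)^2+\delta^2m_j\le m_j-\eta+\delta^2m_j<m_j$$

Such a mode is strictly worse. The point in Eq. (17) satisfies the bound on $\xi$, so the claim holds.

*Step 4: Removal of ties.* On each link $e=\{i,j\}$, give the ends additional variables $\chi_{ie},\chi_{je}\in[-1,1]$, starting at $1$. Add to the link a planar component whose two copies are these variables times two unit vectors at $60^\circ$. A solve of $j$ then sets $\chi_{je}=\chi_{ie}/2$, whatever the weight.

From one solve of $j$ to the next, $\chi_{je}$ is divided by four if $i$ was solved in between, and is unchanged otherwise. The distinct values of $\chi_j:=\sum_{e\ni j}\chi_{je}$ produced by the solves of $j$ thus decrease to zero, and each belongs to a single spell.

For each mode $I$ of $j$, let $b^I$ be a sum of smooth bumps with disjoint supports, peaking at the values that belong to spells of mode $I$ and vanishing near the other values. Choose the heights positive but so small that $b^I$ is $C^2$ and $|(b^I)''|<w_0/m_j$. Subtract $b^I(\chi_j)$ from objective (16).

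For every mode, the subproblem in the new variables is strictly convex. Its minimizer is unchanged, because $(b^I)'$ vanishes at all the values produced. Its minimum value is lowered for the mode in Eq. (17) and for no other. Every solve therefore has a unique solution, and $Sx^t\to0$.

Each optimal cost $\varphi_j$ is a minimum of finitely many Lipschitz functions, so assumptions 1 and 3 hold. The map $A$ is onto and ignores the modes, and $0$ is interior to the convex factor of $X$. Hence assumption 2 holds as stated.

*Step 5: The limit does not belong to a KKT point.* Suppose that a KKT point with modes $I_j$ has $Sx=0$. The subdifferential of objective (16) at $\xi=0$ is $K^{I_j}-u^{I_j}$. Conditions (3) then give vectors $v_j\in K^{I_j}$ such that

$$\big(v_{j,e}-u_e^{I_j}\big)+\big(v_{i,e}-u_e^{I_i}\big)=0\quad\text{for every link }e=\{i,j\} \tag{19}$$

Write each $v_j$ as a convex combination of three points, one from each of the convex sets defining $K^{I_j}$. The $q_e$ components of both terms in Eq. (19) are nonnegative, so the coefficient of $B^{I_j}+\delta q$ is zero for every $j$. Thus $v_{j,e}$ is a nonnegative combination of vectors belonging to modes of $i$, and likewise with $i$ and $j$ interchanged. Linear independence gives $v_{j,e}=u_e^{I_i}$.

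At least one of $V(a)$ and $V(b)$ has a positive coefficient in $v_j$. Mark the corresponding endpoint $\tau_j$ of $I_j$. Because all $s_e$ are positive, the spell $I_i(\tau_j)$ has mode $I_i$ for every neighbor $i$.

Now choose representatives. Take any representative for the root. For a child $i$ of $j$, take $I_i(\tau_j)$, so that $\tau_j\in I_i$. The spell of $j$ that contains $\tau_i$ has mode $I_j$ and intersects $I_i$, as does the representative $I_j$. By (U) they coincide. On every link, therefore,

$$\tau_j\in I_i,\qquad\tau_i\in I_j$$

If $\tau_i<\tau_j$, then $\tau_i$ is the left endpoint of $I_i$ and $\tau_j$ is the right endpoint of $I_j$. The elements marked on the left consequently form one parity class $P$, and those marked on the right form $Q$.

For neighbors $i\in P$ and $j\in Q$, neither has a fresh solve in $(\tau_i,\tau_j)$. Element $j$ has no solve there at all, because the first would be fresh. Finally, if the solve $\tau_i$ is followed by nonfresh solves of $i$ before its next fresh one, move $\tau_i$ to the last of them. No neighbor of $i$ is solved in the meantime, so condition (7) now holds on every link. This is an exchange, contrary to the hypothesis. □

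*Corollary:* Let the weights be gradual and satisfy conditions (14). Then process (5) is convergent for every sequence that solves each element once per period. It is not convergent for the down-and-up sequence on any hierarchy with at least three levels.

*Proof:* Combine Theorem 2 with items 1 and 2 of Sec. III. □

## VI. Conclusions

For periodic solution sequences and gradual weights, convergence of undamped ATC on the problems satisfying assumptions 1–3 is decided by two conditions on the weights and one finite check on the order. None of the three involves the design models. Weights $w_t=w_0(t+1)^a$ qualify exactly when $0<a\le1$. Repeated top-down sweeps then need neither inner loops nor multipliers, and they do not need assumption 3. Adding an upward pass on three or more levels destroys the guarantee, and any positive damping restores it.

The results concern accumulation points of the targets and responses, and convergence of the whole sequence is not claimed. The $O(\epsilon^{-3})$ count of solves implied by Theorem 1 is weaker than the bound of Ref. 8 on the problems that reference covers. The counterexamples for the order use objectives at all elements. Whether an exchange remains necessary when only the root has an objective is left open.

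## References

<sup>1</sup>Michelena, N., Park, H., and Papalambros, P. Y., "Convergence Properties of Analytical Target Cascading," *AIAA Journal*, Vol. 41, No. 5, 2003, pp. 897–905.

<sup>2</sup>Kim, H. M., Michelena, N., Papalambros, P. Y., and Jiang, T., "Target Cascading in Optimal System Design," *Journal of Mechanical Design*, Vol. 125, No. 3, 2003, pp. 474–480.

<sup>3</sup>Michalek, J. J., and Papalambros, P. Y., "An Efficient Weighting Update Method to Achieve Acceptable Consistency Deviation in Analytical Target Cascading," *Journal of Mechanical Design*, Vol. 127, No. 2, 2005, pp. 206–214.

<sup>4</sup>Tosserams, S., Etman, L. F. P., Papalambros, P. Y., and Rooda, J. E., "An Augmented Lagrangian Relaxation for Analytical Target Cascading Using the Alternating Direction Method of Multipliers," *Structural and Multidisciplinary Optimization*, Vol. 31, 2006, pp. 176–189.

<sup>5</sup>Li, Y., Lu, Z., and Michalek, J. J., "Diagonal Quadratic Approximation for Parallelization of Analytical Target Cascading," *Journal of Mechanical Design*, Vol. 130, No. 5, 2008.

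<sup>6</sup>Harwood, S. M., "Analysis of the Alternating Direction Method of Multipliers for Nonconvex Problems," arXiv:1902.07815, 2019.

<sup>7</sup>Sun, K., and Sun, X. A., "A Two-Level Distributed Algorithm for Nonconvex Constrained Optimization," arXiv:1902.07654, 2019.

<sup>8</sup>Lin, H., Yang, J., Chen, S., and Ma, S., "Fixed-Parameter ADMM for Nonconvex Nonsmooth Optimization," arXiv:2612.33172, 2026.

<sup>9</sup>Magnússon, S., Weeraddana, P. C., Rabbat, M. G., and Fischione, C., "On the Convergence of Alternating Direction Lagrangian Methods for Nonconvex Structured Optimization Problems," arXiv:1409.8033, 2014.

<sup>10</sup>Lapucci, M., and Kanzow, C., "Inexact Penalty Decomposition Methods for Optimization Problems with Geometric Constraints," arXiv:2210.05379, 2022.

<sup>11</sup>Zhang, H., Marumo, N., Pong, T. K., and Takeda, A., "Complexity and Convergence Analysis of a Single-Loop SDCAM for Lipschitz Composite Optimization and Beyond," arXiv:2512.24059.

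<sup>12</sup>Xu, J., Li, G., and Pong, T. K., "Kurdyka–Łojasiewicz-Based Convergence Analysis with Approximate Weakly Convex Subdifferentials: Bundle, Quadratic Penalty, and Moving Balls Approximation Methods," arXiv:2610.26263, 2026.

<sup>13</sup>Atenas, F., and Solodov, M., "Splitting Methods for Nonconvex Optimization in the Absence of Smoothness and Weak Convexity," arXiv:2611.35197, 2026.

<sup>14</sup>Grippo, L., and Sciandrone, M., "On the Convergence of the Block Nonlinear Gauss–Seidel Method Under Convex Constraints," *Operations Research Letters*, Vol. 26, No. 3, 2000, pp. 127–136.

<sup>15</sup>Powell, M. J. D., "On Search Directions for Minimization Algorithms," *Mathematical Programming*, Vol. 4, 1973, pp. 193–201.

<sup>16</sup>Sahin, M. F., Eftekhari, A., Alacaoglu, A., Latorre, F., and Cevher, V., "An Inexact Augmented Lagrangian Framework for Nonconvex Optimization with Nonlinear Constraints," *Advances in Neural Information Processing Systems*, Vol. 32, 2019.

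<sup>17</sup>Rockafellar, R. T., and Wets, R. J.-B., *Variational Analysis*, Springer, Berlin, 1998, Chaps. 6 and 8–10.

<sup>18</sup>Chandy, K. M., and Lamport, L., "Distributed Snapshots: Determining Global States of Distributed Systems," *ACM Transactions on Computer Systems*, Vol. 3, No. 1, 1985, pp. 63–75.

<sup>19</sup>Drusvyatskiy, D., Ioffe, A. D., and Lewis, A. S., "Transversality and Alternating Projections for Nonconvex Sets," *Foundations of Computational Mathematics*, Vol. 15, No. 6, 2015, pp. 1637–1651.

<sup>20</sup>Bertsekas, D. P., and Tsitsiklis, J. N., "Gradient Convergence in Gradient Methods with Errors," *SIAM Journal on Optimization*, Vol. 10, No. 3, 2000, pp. 627–642.
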